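\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\im}{Im}

\title{Low rank approximation on the disk\\ without a global pivot search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure-preserving Gaussian elimination on the disk is shown to converge geometrically for every function that is analytic in the angle, and uniformly bounded, in a strip of any positive width. No global pivot search is needed. It suffices that each pivot is within a fixed factor $\lambda$ of the largest value in its own row and column, and that neither parity of the residual is skipped twice in succession while it is the larger one. Earlier theorems require either a large region of analyticity or pivots comparable to the global maximum of the residual. The exponent of convergence that we obtain is doubly exponentially small in the reciprocal of the width, and a construction shows that this is unavoidable for every $\lambda>1$. If the function is also continuous and the searches start from a number of random lines that tends to infinity, however slowly, then the geometric rate is almost surely that of best low rank approximation.
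\end{abstract}

\section{Introduction}
Gaussian elimination (GE), run as an iteration on a function of two variables, is the basis of software for computing on rectangles~\cite{Chebfun2}, the sphere~\cite{Sphere}, and the disk~\cite{WTW}. For the disk, Wilber, Townsend, and Wright~\cite{WTW} use a variant with $2\times2$ pivots that respects the symmetry of polar coordinates and depends on a coupling parameter $0<\alpha<1$. Their convergence theorem~\cite[\S3.4]{WTW} assumes complete pivoting, and a function that is analytic and uniformly bounded for all complex angles within distance $\beta=2\pi\kappa(1+\alpha^{-1})$ of $[-\pi,\pi]$, where $\kappa>1$. It bounds the error after $k$ steps by a multiple of $\min\{\kappa,\alpha^{-1}\}^{-k}$. For the recommended value $\alpha=1/100$, this requires $\beta>634$.

For ordinary GE, Gilles~\cite{Gilles} recently removed the need for a large region of analyticity, provided that each pivot is at least a fixed fraction of the global maximum of the residual. Certifying that property takes a search of the whole domain. A cheaper and widely used alternative is rook pivoting, which searches only along lines. However, a rook pivot can be arbitrarily small compared with the residual, and for infinitely differentiable functions the iteration can converge to the wrong limit.

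We show that analytic functions need neither a large region nor a global search. For functions that are analytic and uniformly bounded in a strip $|\im\theta|<\beta$, with $\beta>0$ arbitrary, we prove the following in exact arithmetic.
\begin{enumerate}
\item Structure-preserving GE converges geometrically whenever each pivot is within a fixed factor $\lambda$ of the maximum of its row and column and the two parities are treated fairly (Theorem~\ref{thm:main}). The bound holds at every step and is uniform in the function and the pivots. It covers the algorithm of~\cite{WTW} for every $\alpha>0$. The corresponding statement for ordinary GE (Theorem~\ref{thm:scalar}) also appears to be new.
\item For continuous functions, rook searches started from the best of $q_k$ random lines, with $q_k\to\infty$, almost surely attain the geometric rate of best low rank approximation (Theorem~\ref{thm:optimal}). The same proof covers complete pivoting.
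\item Over all the pivots allowed in item 1, with $\lambda>1$ fixed, the best uniform exponent of convergence is $\exp(-\exp(\Theta(1/\beta)))$ as $\beta\to0$ (Theorem~\ref{thm:lower}). Thus the dependence on $\beta$ in Theorem~\ref{thm:main} has the correct form.
\end{enumerate}

The difficulty is that each step adds a zero to the residual but can also multiply its size in the complex plane by $1+\lambda$. In a narrow strip the growth outweighs the benefit of the zero. We show that all but $\mathcal{O}(\log^2n)$ of the first $n$ pivots are exponentially small in their index. The steps with small pivots then cause no exponential growth in a narrower strip, and in that strip the zeros force convergence.

Section~\ref{sec:existing} reviews earlier results. Section~\ref{sec:GE} describes the pivoting rules and proves the convergence theorems, and Section~\ref{sec:lower} contains the lower bound and examples concerning the hypotheses.

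\section{Existing convergence results}\label{sec:existing}
We group the closest earlier work by technique and indicate what we take from it.

\subsection{Counting zeros}
Townsend and Trefethen~\cite[Theorem~8.1]{TT} proved geometric convergence of GE with complete pivoting for functions that are analytic in one variable in a sufficiently large stadium, that is, the set of points within a given distance of an interval. They play the zeros of the residual against its growth, and the theorem of~\cite{WTW} builds on theirs. This argument needs only bounded multipliers, so it extends to rook pivots when the stadium is large. An exponential factor likewise appears in Bebendorf's analysis of adaptive cross approximation~\cite{Bebendorf}. We also count zeros, and our contribution is to remove the exponential growth.

\subsection{Bounds from the pivot matrix}
Suppose that $f$ is analytic in one variable in the Bernstein ellipse with parameter $R$. For complete pivoting, Cortinovis, Kressner, and Massei~\cite[Corollary~13]{CKM} obtained the rate $(R/4)^{-n}$, up to a subexponential factor. Gilles~\cite[Corollary~3.4]{Gilles} proved that, for every $R>1$, the smallest of the first $n$ errors is $\mathcal{O}(\sqrt n\,R^{-n/2})$ if each pivot is at least a fixed fraction of the maximum of the residual. His proof uses the fact that the product of the pivots is a determinant, as do Wilkinson's growth bound~\cite{Wilkinson}, its extension to inexact pivots~\cite{Mistakes}, and the analysis of greedy reduced bases in~\cite{DPW}. Lemma~\ref{lem:key} below is a variant of this idea for subsets of the pivots. In~\cite{CKM,Gilles} a small pivot implies a small residual, an implication that is not available for rook pivots.

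\subsection{Rook and random pivoting}
Rook pivoting is due to Neal and Poole~\cite{NealPoole} and is a standard choice in cross approximation; see, for example,~\cite[\S8.1]{Budzinskiy}. Its worst-case growth factor is quasi-polynomial~\cite{Foster,ShahUrschel}, which limits the size of the residual but does not make it small. Randomly pivoted LU~\cite{GillesWilber,DivanGilles} draws pivots from a distribution determined by the entire residual. The random lines used here are drawn uniformly.

\section{Structure-preserving elimination with rook pivots}\label{sec:GE}

\subsection{Gaussian elimination on functions}
Let $f:X\times Y\to\mathbb{C}$ be bounded, where $X$ and $Y$ are sets, and put $e_0=f$. Step $j$ of GE selects a point $(x_j,y_j)$ with \emph{pivot} $p_j=e_{j-1}(x_j,y_j)\neq0$ and sets
\begin{equation}\label{eq:step}
e_j(x,y)=e_{j-1}(x,y)-p_j\,l_j(x)u_j(y),\qquad
l_j=\frac{e_{j-1}(\cdot,y_j)}{p_j},\quad u_j=\frac{e_{j-1}(x_j,\cdot)}{p_j}.
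\end{equation}
The residual $e_j$ vanishes on the lines $x=x_i$ and $y=y_i$ for all $i\le j$.

\begin{definition}[Rook pivot]
Let $\lambda\geq1$. The pivot $p_j$ is a \emph{$\lambda$-rook pivot} if $\|l_j\|_\infty\le\lambda$ and $\|u_j\|_\infty\le\lambda$.
\end{definition}

Throughout, $\Gamma=1+\lambda$. We write $d_m(f)$ for the infimum of $\|f-g\|_\infty$ over all functions $g$ of rank at most $m$, that is, sums of at most $m$ products of a function of $x$ and a function of $y$.

\subsection{Parity and pivoting rules}\label{sec:rules}
Writing a function on the unit disk in polar coordinates, with negative radii allowed, gives a function $\tilde f$ on $\mathbb{R}\times[-1,1]$ that satisfies
\begin{equation}\label{eq:BMC}
\tilde f(\theta+\pi,\rho)=\tilde f(\theta,-\rho).
\end{equation}
Following~\cite{WTW}, we call such functions block-mirror centrosymmetric (BMC). If $g(\cdot,y)$ extends analytically to $|\im\theta|<b$ for every $y$, we set
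\[
\|g\|_{[b]}=\sup_y\ \sup_{|\im\theta|<b}|g(\theta,y)|,
\]
and we use the same notation for functions of $\theta$ alone. The norm $\|\cdot\|_\infty$ always refers to real arguments.

Our hypothesis is that $\|\tilde f\|_{[\beta]}<\infty$ for some $\beta>0$. This is equivalent to uniformly bounded analyticity in the open stadium of radius $\beta$ about $[-\pi,\pi]$. Indeed, in the stadium the identity theorem gives~\eqref{eq:BMC} for $-\pi<\operatorname{Re}\theta<0$ and $|\im\theta|<\beta$, and~\eqref{eq:BMC} then continues $\tilde f$ to the whole strip with the same bound.

A BMC function splits as $\tilde f=f^++f^-$, where
\[
f^\pm(\theta,\rho)=\tfrac12\bigl(\tilde f(\theta,\rho)\pm\tilde f(\theta,-\rho)\bigr),\qquad
f^\pm(\theta+\pi,\rho)=f^\pm(\theta,-\rho)=\pm f^\pm(\theta,\rho).
\]
\emph{Structure-preserving GE} starts from $e_0^\pm=f^\pm$. Step $k$ selects one location $(\theta_k,\rho_k)$ and applies~\eqref{eq:step} there to $e_{k-1}^+$, to $e_{k-1}^-$, or to both. The results are denoted by $e_k^\pm$, and they retain the symmetries of $f^\pm$. The error is $\tilde e_k=e_k^++e_k^-$ and the approximant is $\tilde f_k=\tilde f-\tilde e_k$. Let $K_k^\pm$ count the updates of each parity in the first $k$ steps. Then $\tilde f_k$ has rank at most $K_k=K_k^++K_k^-$, and $k\le K_k\le2k$.

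Some condition must prevent the iteration from working on one parity forever.

\begin{definition}[Fair run]
Step $k$ \emph{neglects} the parity $s\in\{+,-\}$ if it does not update $e^s_{k-1}$ although $\|e^s_{k-1}\|_\infty>\|e^{-s}_{k-1}\|_\infty$. A run is \emph{fair} if no parity is neglected in two consecutive steps.
\end{definition}

Put $v_k=\max\{|e^+_{k-1}|,|e^-_{k-1}|\}$. We have three rules in mind, each of which stops if $\tilde e_{k-1}=0$. Where a maximum is taken, $\tilde f$ is assumed to be continuous.
\begin{itemize}
\item \textbf{Complete pivoting:} Let $(\theta_k,\rho_k)$ maximize $v_k$, and update each parity $s$ for which
\begin{equation}\label{eq:alpha}
|e_{k-1}^s(\theta_k,\rho_k)|\ge\alpha\,v_k(\theta_k,\rho_k),
\end{equation}
where $0<\alpha\le1$. This is the algorithm of~\cite{WTW} in the form given in \S3.3 of that paper. Its $2\times2$ pivot matrix has singular values $2|e^\pm_{k-1}(\theta_k,\rho_k)|$. All pivots are $\alpha^{-1}$-rook pivots, and no parity is ever neglected.

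\item \textbf{Alternating rook pivoting:} Fix $\lambda>1$. Search $e^+_{k-1}$ if $k$ is odd and $e^-_{k-1}$ if $k$ is even, or the other residual if this one is zero. Start at any point where it is nonzero, and move along the current row or column as long as this can increase its modulus by more than a factor $\lambda$. The search ends after finitely many moves, and this parity is updated. The other parity may be updated too if the same location gives it a $\lambda$-rook pivot. The run is fair, although no global maximum is ever computed.

\item \textbf{Sampled rook pivoting:} Draw $q_k\geq1$ angles uniformly from $[-\pi,\pi]$, independently of each other and of the past. Start at a maximizer of $v_k$ on the corresponding lines, and move along the current row or column as long as this can more than double $v_k$. Then update according to~\eqref{eq:alpha}. All choices are assumed to be measurable. For analytic $\tilde f$ the starting value is almost surely positive, so the search ends, and all pivots are $2\alpha^{-1}$-rook pivots.
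\end{itemize}

\subsection{A bound for groups of pivots}
Consider $n$ steps of~\eqref{eq:step} with $\lambda$-rook pivots, and define the $n\times n$ matrices
\[
L=[l_j(x_i)]_{i,j},\qquad D=\operatorname{diag}(p_1,\dots,p_n),\qquad U=[u_i(y_j)]_{i,j}.
\]
The matrices $L$ and $U$ are unit triangular, with entries bounded by $\lambda$. For $c\in\mathbb{C}^n$, the vanishing of $e_n$ on the pivot lines gives two expressions for the same function:
\begin{equation}\label{eq:gc}
g_c:=\sum_{j=1}^nc_jf(\cdot,y_j)=\sum_{i=1}^np_i\,(Uc)_i\,l_i .
\end{equation}
In particular, the vector of values $g_c(x_1),\dots,g_c(x_n)$ is $LDUc$. The matrices $L$ and $U$ can have exponentially small singular values, but only a few of them, and this leads to the following estimate.

\begin{lemma}\label{lem:key}
Let $S\subseteq\{1,\dots,n\}$, and let $V\subseteq\mathbb{C}^n$ be a subspace of dimension at least $r\geq1$. Suppose that, for every $c\in V$, the vector $Uc$ is supported in $S$ and $\|g_c\|_\infty\le\varepsilon\|c\|_1$. Then
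\[
\min_{j\in S}|p_j|\le(\lambda n)^{4n/r}\varepsilon .
\]
\end{lemma}
\begin{proof}
Let $t=\lceil r/2\rceil$, and let $A$ be $L$ or $U$. The singular values $\sigma_1\ge\dots\ge\sigma_n$ of $A$ have product $1$ and are at most $\lambda n$. Hence $1\le(\lambda n)^{n-t}\sigma_{n-t+1}^t$, that is, $\sigma_{n-t+1}\ge\tau:=(\lambda n)^{1-n/t}$. So $\|Az\|_2\ge\tau\|z\|_2$ for all $z$ in a subspace $W_A$ of codimension $t-1$.

Since $2(t-1)<r$, there is a nonzero $c\in V$ with $c\in W_U$ and $DUc\in W_L$. As $Uc$ is supported in $S$,
\[
\tau^2\min_{j\in S}|p_j|\,\|c\|_2\le\|LDUc\|_2\le\sqrt n\,\|g_c\|_\infty\le n\varepsilon\|c\|_2 .
\]
Finally, $n\tau^{-2}\le(\lambda n)^{2n/t}\le(\lambda n)^{4n/r}$.
\end{proof}

We record two consequences. The second is weaker than Foster's bound~\cite{Foster} when $\lambda=1$, but it holds for all $\lambda$ and is enough here.

\begin{lemma}\label{lem:growth}
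For $n$ steps of GE with $\lambda$-rook pivots, the following hold.
\begin{enumerate}
\item[(i)] If $m\geq0$ and $r\geq1$, then any $m+r$ of the pivots include one of modulus at most $(\lambda n)^{4n/r}d_m(f)$.
\item[(ii)] If $0\le i\le j\le n$, then $\|e_j\|_\infty\le G(n)\|e_i\|_\infty$, where
\[
G(n)=\Gamma^{\sqrt n}\bigl(1+n\lambda^2(\lambda n)^{4\sqrt n}\bigr)=e^{o(n)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $S$ index the given pivots, and suppose that $|f(x,y)-\sum_{i=1}^ma_i(x)b_i(y)|\le\varepsilon$ everywhere. Let $V$ consist of the vectors $c$ such that $Uc$ is supported in $S$ and $\sum_jc_jb_i(y_j)=0$ for $1\le i\le m$. Then $\dim V\ge r$, and $\|g_c\|_\infty\le\varepsilon\|c\|_1$ on $V$. Apply Lemma~\ref{lem:key} and let $\varepsilon$ decrease to $d_m(f)$.

For (ii), take $m=0$ and $r=\lceil\sqrt n\,\rceil$ in (i). At most $\sqrt n$ pivots exceed $(\lambda n)^{4\sqrt n}\|f\|_\infty$ in modulus. Each of these steps multiplies the norm of the residual by at most $\Gamma$, and each other step adds at most $\lambda^2(\lambda n)^{4\sqrt n}\|f\|_\infty$ to it. Thus $\|e_n\|_\infty\le G(n)\|f\|_\infty$. Since $G$ is increasing, the general case follows by starting the iteration at $e_i$.
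\end{proof}

\subsection{Convergence}\label{sec:convergence}
We first treat a single parity. Until Theorem~\ref{thm:main}, $X=\mathbb{R}$, $Y$ is any set, and $f$ satisfies
\begin{equation}\label{eq:class}
\|f\|_{[\beta]}\le1,\qquad f(\theta+\pi,y)=\pm f(\theta,y)\ \text{ with a fixed sign}.
\end{equation}
The residuals have the same symmetry, so the pivot angles $\theta_1,\theta_2,\dots$ are distinct modulo $\pi$. Since $p_jl_j=e_{j-1}(\cdot,y_j)$, a step with a $\lambda$-rook pivot satisfies
\begin{equation}\label{eq:crude}
\|e_j\|_{[b]}\le\|e_{j-1}\|_{[b]}+\lambda\|p_jl_j\|_{[b]}\le\Gamma\|e_{j-1}\|_{[b]},\qquad 0<b\le\beta .
\end{equation}
Our rates are expressed through the continuous increasing function $\gamma$ and the reduced width $\beta_*$ defined by
\begin{equation}\label{eq:gamma}
\gamma(b)=\log\coth\frac{\pi^2}{8b}>0,\qquad
\beta_*=\frac{\beta\,\gamma(\beta)}{\gamma(\beta)+\log\Gamma}>0 .
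\end{equation}
The next lemma is a classical consequence of the Schwarz lemma.

\begin{lemma}\label{lem:zeros}
Suppose that $\|g\|_{[b]}<\infty$, that $g(\theta+\pi)=\pm g(\theta)$, and that $g$ has $t$ real zeros that are distinct modulo $\pi$. Then $\|g\|_\infty\le e^{-\gamma(b)t}\|g\|_{[b]}$.
\end{lemma}
\begin{proof}
Fix a real $\theta$ and choose representatives of the zeros within distance $\pi/2$ of it. The map $z\mapsto\tanh(\pi(z-\theta)/(4b))$ takes the strip conformally onto the unit disk. It takes $\theta$ to $0$ and the zeros to points of modulus at most $\tanh(\pi^2/(8b))=e^{-\gamma(b)}$. Divide by the Blaschke product with these zeros and apply the maximum principle.
\end{proof}

Combining this with~\eqref{eq:crude} gives $\|e_n\|_\infty\le(\Gamma e^{-\gamma(\beta)})^n$. This is essentially the argument of~\cite{TT}, and it is useful only for large $\beta$. Combining it instead with Lemma~\ref{lem:key} shows that nearly all pivots obey such a bound without the factor $\Gamma$.

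\begin{lemma}\label{lem:exceptional}
Apply GE with $\lambda$-rook pivots to a function satisfying~\eqref{eq:class}, and let $0<\gamma'<\gamma(\beta)$. Call step $j$ \emph{exceptional} if $|p_j|>e^{-\gamma'j}$. Then at most $C\log^2(2n)$ of the first $n$ steps are exceptional, where $C$ depends only on $\beta$, $\lambda$, and $\gamma'$.
\end{lemma}
\begin{proof}
Write $\gamma=\gamma(\beta)$ and fix $q\in(0,1)$ with $q\gamma>\gamma'$. Let $t=\lfloor qn\rfloor$, let $S$ be the set of exceptional indices in $\{t+1,\dots,n\}$, and suppose that $r=|S|\geq1$. Let $V$ be the $r$-dimensional space of vectors $c$ for which $Uc$ is supported in $S$.

For $c\in V$, the first expression in~\eqref{eq:gc} gives $\|g_c\|_{[\beta]}\le\|c\|_1$. The second shows that $g_c$ is a combination of functions $l_i$ with $i>t$, so it vanishes at $\theta_1,\dots,\theta_t$. By Lemma~\ref{lem:zeros}, $\|g_c\|_\infty\le e^{-\gamma t}\|c\|_1$. Lemma~\ref{lem:key} now yields
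\[
e^{-\gamma'n}\le\min_{j\in S}|p_j|\le(\lambda n)^{4n/r}e^{-\gamma(qn-1)} .
\]
Taking logarithms and using $r\le n$, we find that
\[
r\le\frac{4\log(\lambda n)+\gamma}{q\gamma-\gamma'} .
\]
Repeat the argument with $t$ in place of $n$. After $\mathcal{O}(\log(2n))$ repetitions all indices are covered.
\end{proof}

\begin{theorem}\label{thm:scalar}
Let $\beta>0$, $\lambda\geq1$, and $0<\nu<\gamma(\beta_*)$. There is a constant $C=C(\beta,\lambda,\nu)$ such that GE with $\lambda$-rook pivots, applied to any function satisfying~\eqref{eq:class}, has $\|e_n\|_\infty\le Ce^{-\nu n}$ at every step $n$.
\end{theorem}
\begin{proof}
Choose $b<\beta_*$ with $\gamma(b)>\nu$. Put $\omega=b/\beta$, and define $\gamma'$ by $(1-\omega)\gamma'=\omega\log\Gamma$. By~\eqref{eq:gamma}, the inequality $b<\beta_*$ is equivalent to $\gamma'<\gamma(\beta)$, so Lemma~\ref{lem:exceptional} applies.

Suppose that step $j$ is not exceptional. Then $\|p_jl_j\|_\infty\le\lambda e^{-\gamma'j}$, while $\|p_jl_j\|_{[\beta]}\le\|e_{j-1}\|_{[\beta]}\le\Gamma^j$ by~\eqref{eq:crude}. Hadamard's three-lines theorem, applied above and below the real axis, gives
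\[
\|p_jl_j\|_{[b]}\le\bigl(\lambda e^{-\gamma'j}\bigr)^{1-\omega}\,\Gamma^{j\omega}\le\lambda .
\]
By~\eqref{eq:crude}, such a step adds at most $\lambda^2$ to the $[b]$-norm of the residual. An exceptional step multiplies that norm by at most $\Gamma$. Therefore, with the constant $C$ of Lemma~\ref{lem:exceptional},
\[
\|e_n\|_{[b]}\le(1+\lambda^2n)\,\Gamma^{C\log^2(2n)} .
\]
Each function $e_n(\cdot,y)$ vanishes at $\theta_1,\dots,\theta_n$. Lemma~\ref{lem:zeros}, applied in the narrower strip, gives
\[
\|e_n\|_\infty\le(1+\lambda^2n)\,\Gamma^{C\log^2(2n)}e^{-\gamma(b)n}.
\]
Since $\gamma(b)>\nu$, the theorem follows.
\end{proof}

It remains to combine the two parities.

\begin{theorem}\label{thm:main}
Let $\beta>0$, $\lambda\geq1$, and $1<\mu<e^{\gamma(\beta_*)/3}$, with $\gamma$ and $\beta_*$ as in~\eqref{eq:gamma}. There is a constant $C=C(\beta,\lambda,\mu)$ with the following property. If $\tilde f$ is a BMC function with $\|\tilde f\|_{[\beta]}<\infty$, then every fair run of structure-preserving GE with $\lambda$-rook pivots satisfies
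\begin{equation}\label{eq:main}
\|\tilde f-\tilde f_k\|_\infty\le C\,\|\tilde f\|_{[\beta]}\,\mu^{-k}
\end{equation}
at every step $k$. In particular, this holds for alternating rook pivoting, and for complete pivoting with any $0<\alpha\le1$ and $\lambda=\alpha^{-1}$.
\end{theorem}
\begin{proof}
Scale so that $\|\tilde f\|_{[\beta]}=1$, and choose $\nu$ with $3\log\mu<\nu<\gamma(\beta_*)$. Both $f^+$ and $f^-$ satisfy~\eqref{eq:class}, so Theorem~\ref{thm:scalar} gives
\begin{equation}\label{eq:parity}
\|e_j^s\|_\infty\le C\exp(-\nu K_j^s)
\end{equation}
for each parity $s$ and each $j$. Fix $s$ and $k\geq1$. We claim that
\begin{equation}\label{eq:claim}
\|e_k^s\|_\infty\le C\,G(k)\,e^{-\nu(k-2)/3}.
\end{equation}

\underline{Case 1}: $\|e_j^s\|_\infty>\|e_j^{-s}\|_\infty$ for all $0\le j\le k$. By fairness, $K_k^s\ge\lfloor k/2\rfloor$, and~\eqref{eq:claim} follows from~\eqref{eq:parity}.

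\underline{Case 2}: There is a largest $j\le k$ with $\|e_j^s\|_\infty\le\|e_j^{-s}\|_\infty$. Of any two consecutive steps among $j+2,\dots,k$, at least one updates the parity $s$. Hence $K_k^s\ge K_j^s+(k-j-2)/2$. Since $K_j^s+K_j^{-s}\ge j$, it follows that
\[
2K_k^s+K_j^{-s}\ge k-2 .
\]
If $K_k^s\ge(k-2)/3$, then~\eqref{eq:parity} again gives~\eqref{eq:claim}. Otherwise $K_j^{-s}\ge(k-2)/3$, and by Lemma~\ref{lem:growth}(ii),
\[
\|e_k^s\|_\infty\le G(k)\|e_j^s\|_\infty\le G(k)\|e_j^{-s}\|_\infty\le C\,G(k)\,e^{-\nu(k-2)/3}.
\]

This proves~\eqref{eq:claim}. Sum over the two parities, and use $G(k)=e^{o(k)}$ and $\nu/3>\log\mu$.
\end{proof}

The roles of the variables can be exchanged. If $\tilde f(\theta,\cdot)$ is analytic and uniformly bounded in a Bernstein ellipse with parameter $R>1$, then $f^\pm(\theta,\cos t)$ satisfies~\eqref{eq:class} in the variable $t$, after scaling, with $\beta=\log R$. The substitution changes neither the iteration nor the rook condition, so the proof of Theorem~\ref{thm:main} applies. In the same way, the substitution $x=\cos2\theta$ extends Theorem~\ref{thm:scalar} to ordinary GE on $[-1,1]\times Y$ for every $R>1$, with $\beta=\frac12\log R$.

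\subsection{Near-optimality}
Theorem~\ref{thm:main} allows the searches to start at the worst possible points. To analyze random starts, we need an inequality of Remez type, which follows from a standard harmonic measure argument.

\begin{lemma}\label{lem:remez}
Let $g$ be $2\pi$-periodic, with $\|g\|_{[\beta]}\le A$ and $0<E:=\|g\|_\infty<A$. For $0<\eta<1$, the set $Z=\{\theta\in\mathbb{R}:|g(\theta)|>E(E/A)^\eta\}$ occupies a fraction at least $\frac12\tanh(\eta\beta/8)$ of each period.
\end{lemma}
\begin{proof}
The function $\phi=\log(|g|/E)/\log(A/E)$ is subharmonic and at most $1$ in the strip. Its maximum on $\mathbb{R}$ is $0$, and it is at most $-\eta$ on $\mathbb{R}\setminus Z$. Let $w$ be the Poisson integral, in the upper half-plane, of the indicator function of the open set $Z$. Comparing boundary values gives
\[
\phi(x+iy)\le-\eta+\eta\,w(x+iy)+(1+\eta)y/\beta,\qquad 0<y<\beta .
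\]
If $z$ is the fraction occupied by $Z$, then the maximum of the periodic Poisson kernel gives $w(x+iy)\le z\coth(y/2)$. Hence $\phi\le\eta\,(z\coth(\eta\beta/8)-\frac12)$ on the line $y=\eta\beta/4$. The same bound holds on $y=-\eta\beta/4$, and therefore on $\mathbb{R}$ by the maximum principle. Since $\phi$ attains the value $0$ on $\mathbb{R}$, this bound is nonnegative.
\end{proof}

\begin{theorem}\label{thm:optimal}
Let $\tilde f$ be a continuous BMC function with $\|\tilde f\|_{[\beta]}<\infty$ for some $\beta>0$. Apply sampled rook pivoting with $0<\alpha\le1$ and a fixed sequence $q_k\to\infty$. Almost surely, either the iteration ends with $\tilde f_k=\tilde f$, or
\begin{equation}\label{eq:optimal}
\limsup_{k\to\infty}\|\tilde f-\tilde f_k\|_\infty^{1/K_k}=\limsup_{m\to\infty}d_m(\tilde f)^{1/m}\le e^{-\beta/2}.
\end{equation}
The same alternative holds for every run with complete pivoting.
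\end{theorem}
\begin{proof}
Scale so that $\|\tilde f\|_{[\beta]}=1$, and let $\Delta=\limsup_m d_m(\tilde f)^{1/m}$. Truncating the Fourier series in $\theta$ at degree $N$ gives $d_{2N+1}(\tilde f)=\mathcal{O}(e^{-\beta N})$, so $\Delta\le e^{-\beta/2}$. The left side of~\eqref{eq:optimal} is at least $\Delta$, because $\|\tilde e_k\|_\infty\ge d_{K_k}(\tilde f)$ and $K_k$ increases by at most $2$ in each step. We prove the reverse inequality.

Put $E_k=\max_s\|e_k^s\|_\infty$ and fix $0<\eta<1/4$. Call step $k$ \emph{poor} if
\[
v_k(\theta_k,\rho_k)\le E_{k-1}\bigl(E_{k-1}/\Gamma^k\bigr)^\eta .
\]
By~\eqref{eq:crude}, $\|e_{k-1}^\pm\|_{[\beta]}\le\Gamma^{k-1}$, so complete pivoting has no poor steps. For sampled rook pivoting, apply Lemma~\ref{lem:remez} with $A=\Gamma^k$ to a slice $e^s_{k-1}(\cdot,\rho)$ of norm $E_{k-1}$. Rook moves only increase $v_k$, so step $k$ is not poor if one of the sampled angles lies in $Z$. Given the past, step $k$ is therefore poor with probability at most $(1-\frac12\tanh(\eta\beta/8))^{q_k}$, which tends to zero. By the strong law for bounded martingale differences, almost surely only $o(k)$ of the first $k$ steps are poor.

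Next, we view both parities as one function. For signs $s$ and $s'$, define
\[
F((\theta,s),(\rho,s'))=\tfrac14\bigl[\tilde f(\theta,\rho)+s\tilde f(\theta+\pi,\rho)+s'\tilde f(\theta,-\rho)+ss'\tilde f(\theta+\pi,-\rho)\bigr].
\]
Applied to arbitrary functions, this linear operation increases neither the supremum norm nor the rank. Thus $d_m(F)\le d_m(\tilde f)$. By~\eqref{eq:BMC}, $F$ equals $f^s(\theta,\rho)$ if $s=s'$ and vanishes otherwise. Consequently, $k$ structure-preserving steps on $\tilde f$ are $n=K_k$ steps of~\eqref{eq:step} on $F$ with $\lambda$-rook pivots, where $\lambda=2/\alpha$, and the residual has norm $E_k$.

By Lemma~\ref{lem:growth}(ii), $E_{j-1}\ge E_k/G(n)$ for $1\le j\le k$. In view of~\eqref{eq:alpha}, all but $o(n)$ of the $n$ pivots have modulus at least $\alpha(E_k/G(n))^{1+\eta}\Gamma^{-\eta n}$. For large $k$ we may apply Lemma~\ref{lem:growth}(i) to these pivots, with $m=\lfloor(1-2\eta)n\rfloor$ and $r=\lceil\eta n\rceil$. This gives
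\[
\alpha\,\bigl(E_k/G(n)\bigr)^{1+\eta}\,\Gamma^{-\eta n}\le(\lambda n)^{4/\eta}\,d_m(\tilde f).
\]
Hence $\limsup_kE_k^{(1+\eta)/K_k}\le\Gamma^\eta\Delta^{1-2\eta}$. Let $\eta\to0$ along a sequence and use $\|\tilde e_k\|_\infty\le2E_k$.
\end{proof}

Since $K_k\ge k$, both rules give an error $\mathcal{O}(\mu^{-k})$ for every $\mu<e^{\beta/2}$, almost surely in the sampled case. Under the hypotheses of~\cite{WTW}, the factor $\min\{\kappa,\alpha^{-1}\}$ can therefore be replaced by any number below $\exp(\pi\kappa(1+\alpha^{-1}))$.

\section{Slow convergence in narrow strips}\label{sec:lower}
Let $\mu_*(\beta,\lambda)$ be the supremum of the numbers $\mu$ for which~\eqref{eq:main} holds, with one constant $C$, for all BMC functions with $\|\tilde f\|_{[\beta]}<\infty$ and all fair runs with $\lambda$-rook pivots. Theorem~\ref{thm:main} says that $\log\mu_*\ge\gamma(\beta_*)/3$. Since $\gamma(b)\sim2e^{-\pi^2/(4b)}$ as $b\to0$, this bound is doubly exponentially small in $1/\beta$. Each of the two applications of Lemma~\ref{lem:zeros} contributes one exponential. We now show that both are necessary, by arranging for GE to build up a residual that is well behaved only in a much narrower strip.

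\subsection{Two building blocks}
Assume that $0<\beta\le1/500$, and set
\[
\varphi(\theta)=\exp\Bigl(-\frac{\sin^2\theta}{50\beta}\Bigr),\qquad
\delta=\varphi(\pi/6)=e^{-1/(200\beta)}<\tfrac1{10}.
\]
For $N$ a power of two, let $\Xi_N$ be the set of $\xi\in[0,\pi/6]$ for which $N\varphi(\xi)$ is an integer. Its points correspond one-to-one to the integers in $[\delta N,N]$, and $\Xi_N\subseteq\Xi_{2N}$. We use the elementary bound
\begin{equation}\label{eq:imsin}
|\im\sin^2\theta|\le\tfrac12\sinh2b\le1.2\,b\qquad\text{for }|\im\theta|\le b\le\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:cardinal}
Let $\xi\in\Xi_N$ and $m=N\varphi(\xi)$. There is a $\pi$-periodic entire function $\ell_{N,\xi}$, real on $\mathbb{R}$, that equals $1$ at $\xi$, vanishes at the other points of $\Xi_N$, and satisfies $\|\ell_{N,\xi}\|_\infty=1$ and $\|\ell_{N,\xi}\|_{[\beta]}\le e^{m/10}$.
\end{lemma}
\begin{proof}
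With $\zeta=N\varphi(\theta)$, take
\[
\ell_{N,\xi}(\theta)=\frac{\sin\pi(\zeta-m)}{\pi(\zeta-m)}\cdot\Bigl(\frac\zeta m\Bigr)^me^{m-\zeta}.
\]
For $\zeta>0$ both factors have modulus at most $1$. Both equal $1$ at $\zeta=m$, and the first vanishes at all other integers. If $|\im\theta|<\beta$, then $|\arg\zeta|\le0.024$ by~\eqref{eq:imsin}. Put $c=\cos0.024-\pi\sin0.024>e^{-1/10}$. Since $|\sin z/z|\le e^{|\im z|}$,
\[
|\ell_{N,\xi}(\theta)|\le(|\zeta|/m)^me^{m-c|\zeta|}\le c^{-m}\le e^{m/10}.\qedhere
\]
\end{proof}

The second building block is the classical unit triangular matrix with entries $-1$ on one side of the diagonal, whose inverse is exponentially large~\cite{Wilkinson,Kahan}. Let $\psi_*,\psi_1,\dots,\psi_t$ be \emph{bumps}: even $C^\infty$ functions from $[-1,1]$ to $[0,1]$ that attain the value $1$ and have disjoint supports not containing $0$. Define
\begin{equation}\label{eq:rows}
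w_i=\psi_i-\sum_{j=i+1}^t\psi_j-\psi_*,\qquad 1\le i\le t .
\end{equation}
Then $\|w_i\|_\infty=1$, and summing geometric series gives
\begin{equation}\label{eq:cancel}
\psi_*+\sum_{i=1}^t2^{i-1-t}w_i=2^{-t}\Bigl(\psi_*+\sum_{i=1}^t\psi_i\Bigr).
\end{equation}

\subsection{A lower bound on the error}
\begin{theorem}\label{thm:lower}
If $\lambda>1$ and $0<\beta\le1/500$, then
\[
\log\mu_*(\beta,\lambda)\le\exp\bigl(-\tfrac12e^{1/(200\beta)}\bigr).
\]
This remains true if only real $C^\infty$ functions on the disk are admitted. Consequently, for fixed $\lambda>1$ and $\beta\to0$,
\begin{equation}\label{eq:twosided}
\frac{1/200+o(1)}{\beta}\le\log\log\frac1{\log\mu_*(\beta,\lambda)}\le\frac{\pi^2/4+o(1)}{\beta}.
\end{equation}
\end{theorem}
\begin{proof}
The numbers $N_0\le N\le T$ below are powers of two. We take $N_0$ large, depending only on $\beta$ and $\lambda$, and later let $T\to\infty$.

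\underline{Step 1: The final residual.} Let
\[
h(\theta)=\exp\Bigl(-T\exp\frac{1/4-\sin^2\theta}{\delta}\Bigr).
\]
Then $0<h\le e^{-T}$ on $[0,\pi/6]$, whereas $h(\pi/2)=\exp(-Te^{-3/(4\delta)})$. By~\eqref{eq:imsin}, the inner exponential has positive real part for $|\im\theta|\le\delta$, so $|h|\le1$ there. The Fourier coefficient of $h$ with index $j$ is thus at most $e^{-\delta|j|}$ in modulus. Hence the partial sum $P_N$ of degree $N$, which is real and $\pi$-periodic, satisfies
\[
\|h-P_N\|_\infty\le2\delta^{-1}e^{-\delta N},\qquad\|P_N\|_{[\beta]}\le(2N+1)e^{\beta N}.
\]
Since $N\le T$, we have $|P_N|\le3\delta^{-1}e^{-\delta N}$ on $[0,\pi/6]$. The function
\[
H_N=P_N-\sum_{\xi\in\Xi_{2N}}P_N(\xi)\,\ell_{2N,\xi}
\]
vanishes on $\Xi_{2N}$. The sum has at most $2N$ terms, and $\|\ell_{2N,\xi}\|_{[\beta]}\le e^{N/5}$ by Lemma~\ref{lem:cardinal}. So, for large $N_0$,
\begin{equation}\label{eq:HN}
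\|h-H_N\|_\infty\le e^{-\delta N/2},\qquad\|H_N\|_{[\beta]}\le e^{N/4}.
\end{equation}
For $N_0<N\le T$, the difference $h_N=H_N-H_{N/2}$ vanishes on $\Xi_N$, and
\begin{equation}\label{eq:hN}
\|h_N\|_\infty\le2e^{-\delta N/4},\qquad\|h_N\|_{[\beta]}\le2e^{N/4}.
\end{equation}

\underline{Step 2: The function.} For $N_0<N\le T$, let $m_{N,1}>\dots>m_{N,t_N}$ be the odd integers in $[\delta N,N]$. Let $\xi_{N,1},\dots,\xi_{N,t_N}$ be the corresponding points, which make up $\Xi_N\setminus\Xi_{N/2}$. For large $N_0$,
\begin{equation}\label{eq:counts}
t_N\ge0.4N,\qquad m_{N,i}\le\delta N+2+2(t_N-i).
\end{equation}
Choose bumps $\psi_*$ and $\psi_{N,i}$, all with disjoint supports, and points $\rho_{N,i}>0$ with $\psi_{N,i}(\rho_{N,i})=1$. For each $N$, form $w_{N,i}$ from $\psi_*,\psi_{N,1},\dots,\psi_{N,t_N}$ as in~\eqref{eq:rows}. Put
\[
p_{N,i}=e^{-m_{N,i}/10},\qquad a_{N,i}=p_{N,i}\,\ell_{N,\xi_{N,i}}+2^{i-1-t_N}h_N,
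\]
and define
\begin{equation}\label{eq:example}
\tilde f(\theta,\rho)=H_T(\theta)\psi_*(\rho)+\sum_{N,i}a_{N,i}(\theta)\,w_{N,i}(\rho).
\end{equation}
This function is $\pi$-periodic in $\theta$ and even in $\rho$, so it is BMC with $f^-=0$. It vanishes near $\rho=0$, so it represents a real $C^\infty$ function on the disk. The number $n$ of pairs $(N,i)$ satisfies $0.4T\le n\le T$.

Substituting $H_T=H_{N_0}+\sum_Nh_N$ into~\eqref{eq:example} and using~\eqref{eq:cancel}, we obtain
\[
\tilde f=H_{N_0}\psi_*+\sum_N2^{-t_N}h_N\Bigl(\psi_*+\sum_i\psi_{N,i}\Bigr)+\sum_{N,i}p_{N,i}\,\ell_{N,\xi_{N,i}}\,w_{N,i}.
\]
Since $0.4\log2>1/4$, each term of the first sum has $[\beta]$-norm at most $1$ for large $N_0$, by~\eqref{eq:hN} and~\eqref{eq:counts}. The same holds for each term of the second sum by Lemma~\ref{lem:cardinal}. Therefore
\begin{equation}\label{eq:normf}
\|\tilde f\|_{[\beta]}\le e^{N_0/4}+2T .
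\end{equation}

\underline{Step 3: The run.} Pivot at the points $(\xi_{N,i},\rho_{N,i})$, in order of increasing $N$ and then increasing $i$. The function $a_{N,i}$ equals $p_{N,i}$ at its own pivot angle, and it vanishes at all earlier ones because they lie in $\Xi_N$. The function $w_{N,i}$ equals $1$ at its own pivot radius and vanishes at all earlier ones. The functions $H_T$ and $\psi_*$ vanish at all pivot angles and radii, respectively. By induction, step $(N,i)$ has pivot $p_{N,i}$ and removes exactly the term $a_{N,i}w_{N,i}$ from~\eqref{eq:example}.

The multipliers in this step are $w_{N,i}$, which has norm $1$, and $a_{N,i}/p_{N,i}$. By~\eqref{eq:hN}, \eqref{eq:counts}, and $e^{1/5}<2$,
\[
\frac{\|a_{N,i}\|_\infty}{p_{N,i}}\le1+2^{i-t_N}e^{-\delta N/4}e^{m_{N,i}/10}\le1+e^{1/5-3\delta N/20},
\]
which is at most $\lambda$ for large $N_0$. Thus all pivots are $\lambda$-rook pivots. The run is fair because the odd residual is zero.

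\underline{Step 4: The error.} After $n$ steps the residual is $H_T\psi_*$. Since $e^{-3/(4\delta)}<\delta/2$, it follows from~\eqref{eq:HN} that, for large $T$,
\[
\|\tilde e_n\|_\infty\ge h(\pi/2)-e^{-\delta T/2}\ge\tfrac12\exp\bigl(-Te^{-3/(4\delta)}\bigr).
\]
If~\eqref{eq:main} holds uniformly for some $\mu>1$, then by~\eqref{eq:normf} the left side is at most $C(e^{N_0/4}+2T)\mu^{-0.4T}$. Letting $T\to\infty$ and using $\delta<1/10$, we conclude that
\[
\log\mu\le2.5\,e^{-3/(4\delta)}\le e^{-1/(2\delta)} .
\]
This proves the first assertion and the left inequality in~\eqref{eq:twosided}. The right inequality follows from Theorem~\ref{thm:main}, since $\log(1/\gamma(\beta_*))\sim\pi^2/(4\beta_*)$ and $\log(1/\beta_*)\sim\pi^2/(4\beta)$.
\end{proof}

\subsection{The role of the hypotheses}
Three short examples show that Theorem~\ref{thm:main} fails if analyticity is weakened to smoothness, or if either half of the rook condition is dropped. In each of them $f^-=0$, and $\rho_i$ denotes a point where the bump $\psi_i$ equals $1$.
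\begin{itemize}
\item \textbf{Smooth functions:} This is the familiar block diagonal failure of local pivot searches. Let $\tilde f=\sum_{i\ge0}\varepsilon_i\chi_i(\theta)\psi_i(\rho)$, where the $\chi_i$ are nonzero smooth $\pi$-periodic functions with disjoint supports, and the $\varepsilon_i>0$ decrease so fast that the sum is $C^\infty$ on the disk. The peaks of the terms $i=1,2,\dots$ are successive $1$-rook pivots, and the term $i=0$ is never removed.

\item \textbf{Searching only in $\rho$:} Let $n$ be even and $\theta_i=i\pi/n$ for $1\le i\le n$. Choose $\pi$-periodic trigonometric polynomials $\ell_i$ that equal $1$ at $\theta_i$ and vanish at the other $\theta_j$. With $t=n$ in~\eqref{eq:rows}, put
\[
\tilde f=\sin(n\theta)\,\psi_*+\sum_{i=1}^n\bigl(\varepsilon\ell_i+2^{i-1-n}\sin n\theta\bigr)w_i .
\]
As in Step 3 above, the pivots at $(\theta_i,\rho_i)$ have $u_i=w_i$ and leave a residual of norm $1$. By~\eqref{eq:cancel}, $\|\tilde f\|_{[\beta]}\le2^{1-n}e^{\beta n}$ for small $\varepsilon>0$. So~\eqref{eq:main} fails when $\beta<\log2$.

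\item \textbf{Searching only in $\theta$:} Let $\theta_i=i\pi/(n+1)$ for $0\le i\le n$, and put
\[
\ell_i(\theta)=\Bigl(\frac{\sin((n+1)(\theta-\theta_i))}{(n+1)\sin(\theta-\theta_i)}\Bigr)^2,\qquad
\tilde f=\psi_*+\varepsilon\sum_{i=1}^n\ell_i\psi_i .
\]
For any $\beta$, we have $\|\tilde f\|_{[\beta]}\le2$ when $\varepsilon>0$ is small. The pivots at $(\theta_i,\rho_i)$, $1\le i\le n$, have $l_i=\ell_i$, which has norm $1$. They leave the residual $(1-\sum_{i\geq1}\ell_i)\psi_*$, which attains the value $1$ on the line $\theta=\theta_0$.
\end{itemize}

\section{Conclusions}
For functions that are analytic and uniformly bounded in a strip, geometric convergence of structure-preserving GE follows from bounded multipliers and a fair treatment of the parities. The width of the strip and the choice of rook pivots affect only the rate. That rate can be extremely slow if the searches start badly, but a slowly growing number of random starting lines almost surely restores the optimal geometric rate. We have not determined the constant in~\eqref{eq:twosided}, and the construction of Section~\ref{sec:lower} does not cover $\lambda=1$. The effects of rounding errors and of restricting the searches to a grid also remain to be analyzed.

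\end{document}
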